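# When Local Linear Attacks Destabilize Coalitional $H_\infty$ Leader-Following Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coalitional game of Ren, Liang, Lv and Duan, every follower chooses its own weights, and the resulting Riccati gains are combined through the inverse of the pinned Laplacian. This paper asks when local linear time-invariant attacks, each harmless to its agent in isolation, destabilize that controller. For a finite collection of agent types, we find the exact threshold on the normalized spectral radius of the graph below which every network and every placement of the types is stable. For undirected networks of single-input agents, the threshold is given by a frequency-wise multiplier problem with one complex unknown per type. For directed networks and any number of inputs, it is given by a joint spectral radius. For single-input agents that are not open-loop stable, we also determine the tolerance of a given undirected graph to scalar tuning and actuator errors. As the errors tend to zero, the answer is exact on bipartite graphs and within a factor of two on all others.

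**Index Terms**—multi-agent systems, leader-following consensus, robust stability, multipliers, gain margin.

## I. Introduction

Leader-following consensus requires a group of agents to track a reference that only some of them observe. When adversarial inputs are present, the task can be posed as a zero-sum game between a coalition of controllers and a coalition of attackers. Ren, Liang, Lv and Duan [1] found graph-dependent weights for which this game splits into one small Riccati equation per agent. Each agent may then tune its own weights without consulting the others.

Their controller is optimal against a fully coordinated attacker, so one might expect it to withstand small uncoordinated attacks, such as a slight rescaling of each actuator. However, the game measures an attack only after multiplying it by the pinned Laplacian, and a physically small feedback attack can be large in that measure. This raises the following question. *If every agent, with its own tuning and under its own attack, is stable alone, when is the coalition stable?*

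### A. Related Works

Protocols in which an agent uses its neighbors' inputs, and thereby inverts the pinned Laplacian, already appear in [2], [3]. The sensitivity of inverse-based control is classical. Nondiagonal input weights can ruin the individual loop margins of an optimal regulator [4]. Diagonal uncertainty in ill-conditioned plants has been analyzed through condition numbers, relative gains and structured singular values [5]–[7]. We do not claim this mechanism as new. Those analyses concern one given plant, whereas we seek necessary and sufficient conditions over networks of all sizes.

Size-independent stability certificates for heterogeneous networks are developed in [8], [9]. The ordinary consensus protocol can lose stability in large networks with three integrators, or with two on directed graphs [10]. In these works the agents are in feedback with a single interconnection matrix. In [1], the graph enters both directly and through its inverse.

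Several of our tools are borrowed. Proving a multiplier test necessary by convex separation follows the lossless S-procedure [11]; see [12] for other converse multiplier theorems. We also use the edgewise splitting of diagonally dominant matrices [13] and cyclic graph covers [14]. The scalar spectral bound in the directed case is due to Friedland [15], and the matrix version rests on the Berger–Wang theorem [16]. To our knowledge, the exact thresholds below are new.

### B. Contributions

1) For undirected networks of single-input agents, we give a multiplier test and prove that it has no conservatism over the class of networks. When it fails, we construct a finite unstable network with one pinned agent (Theorem 1).

2) For directed networks, we find the exact threshold for any number of inputs (Theorem 2). With one input, all networks are stable if and only if the assignment of controllers to agents is optimal at every frequency (Corollary 1).

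3) For single-input agents under constant actuator gain attacks, we obtain explicit conditions in terms of the open-loop poles (Theorem 3). For small scalar errors and a non-Hurwitz open loop, we obtain the asymptotic tolerance of each undirected graph within a factor of two, and exactly if it is bipartite (Theorem 4).

## II. Preliminaries and Problem Formulation

### A. Basic Graph Theory

Let $W_{ij}\ge0$ be the weight with which agent $i$ listens to agent $j$, with $W_{ii}=0$. Let $g_i\ge0$ be the pinning gain of agent $i$. Define
$$h_i=g_i+\sum_jW_{ij},\qquad H=\operatorname{diag}(h_i)-W.$$
This is the matrix $L+G$ of [1]. We call $H$ a *network* if every agent can be reached from a pinned agent. An *undirected network* is, in addition, symmetric and connected.

With $\rho$ denoting the spectral radius, set
$$\Pi=\operatorname{diag}(h_i)^{-1}W,\qquad r(H)=\rho(\Pi)\in[0,1).$$
The matrix $\Pi$ describes a random walk that stops at the leader, and $r(H)$ is close to one when the leader's influence is weak. For an undirected network,
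$$r(H)=\max_{\psi\in\mathbb R^N\setminus\{0\}}\frac{\psi^TW\psi}{\sum_ih_i\psi_i^2}.\tag{1}$$
The imaginary unit is written $\mathrm i$.

### B. Problem Formulation

The $N$ followers and the leader satisfy
$$\dot x_i=Ax_i+Bu_i+Dw_i,\qquad \dot x_0=Ax_0,$$
with $u_i\in\mathbb R^m$. Put $\xi_i=x_i-x_0$ and $\delta_i=\sum_jH_{ij}\xi_j$. The game of [1] has the cost
$$\frac12\int_0^\infty\sum_i\big(\delta_i^TQ_i\delta_i+\hat u_i^TR_i\hat u_i-\gamma_i^2\|\hat w_i\|^2\big)\,dt,$$
where $\hat u=(H\otimes I)u$ and $\hat w=(H\otimes I)w$. Its minimizing strategy [1, Theorem 2] is
$$\sum_jH_{ij}u_j=-K_i\delta_i,\qquad K_i=R_i^{-1}B^TP_i,\tag{2}$$
where
$$P_iA+A^TP_i+Q_i-P_i\big(BR_i^{-1}B^T-\gamma_i^{-2}DD^T\big)P_i=0.\tag{3}$$
We study the law (2) itself, which the distributed algorithm of [1] is designed to reproduce. It is well defined on directed networks too, and our results do not require $K_i$ to come from (3).

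A *local attack* generates $w_i$ from $(\xi_i,u_i)$ through a finite-dimensional linear time-invariant system. The simplest example, for $D=B$, is the *gain attack* $w_i=(e_i-1)u_i$. Actuator lags and linear modeling errors can be described in the same way.

An agent together with its attack and its gain defines a *type* $a=(A_a,B_a,C_a,K_a)$, with dynamics
$$\dot z_i=A_az_i+B_au_i,\qquad \xi_i=C_az_i.$$
A *fleet* $\mathcal T$ is a finite set of types. A *placement* assigns a type $t_i\in\mathcal T$ to each agent, with repetitions and omissions allowed. The closed loop is *stable* if its system matrix $\mathcal A$ is Hurwitz, and *unstable* otherwise.

**Assumption 1.** For each type, $A_a^c=A_a-B_aK_aC_a$ is Hurwitz.

This says exactly that every one-agent network is stable. It is in force throughout.

**Problem 1.** Given a fleet, find the largest $r_{\rm u}\le1$ such that every undirected network with $r(H)<r_{\rm u}$ is stable for every placement. Find the corresponding number $r_{\rm d}$ when directed networks are allowed.

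**Problem 2.** Given an undirected network, determine the tuning differences and gain attacks that it tolerates.

## III. The Exact Network Thresholds

Define $\chi_a(s)=\det(sI-A_a^c)$ and
$$F_{ab}(s)=I_m+(K_a-K_b)C_b(sI-A_b^c)^{-1}B_b.\tag{4}$$
These functions are bounded and analytic on the closed right half-plane, and $F_{aa}=I$. With $G_b=C_b(sI-A_b)^{-1}B_b$, one has
$$F_{ab}=(I+K_aG_b)(I+K_bG_b)^{-1}.\tag{5}$$
Thus $F_{ab}$ measures how the return difference of type $b$ changes when it receives the controller of type $a$. For a placement, let $H\circ F(s)$ be the matrix with blocks $H_{ij}F_{t_it_j}(s)$.

**Lemma 1.** For every network and placement,
$$\det(sI-\mathcal A)=\frac{\det(H\circ F(s))}{(\det H)^m}\prod_i\chi_{t_i}(s).\tag{6}$$
Let $H^\theta=\operatorname{diag}(h_i)-\theta W$. If $H^\theta\circ F(\mathrm i\omega)$ is nonsingular for all $\omega\in\mathbb R$ and $\theta\in[0,1]$, then the closed loop is stable.

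*Proof.* Put $v_j=u_j+K_{t_j}\xi_j$. Then $\dot z_j=A^c_{t_j}z_j+B_{t_j}v_j$, and (2) becomes
$$(H\otimes I_m)v+J\xi=0,\qquad J_{ij}=H_{ij}(K_{t_i}-K_{t_j}).$$
Writing block-diagonal matrices in bold, we obtain
$$\mathcal A=\mathbf A^c-\mathbf B(H^{-1}\otimes I_m)J\mathbf C.$$
The identity $\det(I+XY)=\det(I+YX)$ gives (6).

Now replace $H$ by $H^\theta$, which is nonsingular because $\theta r(H)<1$. The matrix $\mathcal A$ depends continuously on $\theta$. At $\theta=0$ we have $J=0$, so $\mathcal A$ is Hurwitz. By (6), no eigenvalue reaches the imaginary axis as $\theta$ increases to one. ∎

### A. Undirected Networks

Let $m=1$, and define
$$\nu_{\rm u}(\omega)=\inf_{\substack{d\in\mathbb C^{\mathcal T}\\ \operatorname{Re}d_a>0}}\ \max_{a,b\in\mathcal T}\ \frac{\big|d_aF_{ab}(\mathrm i\omega)+\overline{d_bF_{ba}(\mathrm i\omega)}\big|}{2\sqrt{\operatorname{Re}d_a\operatorname{Re}d_b}}.\tag{7}$$
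Put $\bar\nu_{\rm u}=\sup_\omega\nu_{\rm u}(\omega)$. The terms with $a=b$ equal one, and $F$ is bounded, so $1\le\bar\nu_{\rm u}<\infty$.

**Theorem 1.** For single-input agents, $r_{\rm u}=1/\bar\nu_{\rm u}$. More precisely:

1) Every undirected network with $r(H)\bar\nu_{\rm u}<1$ is stable for every placement.

2) Suppose that a frequency $\omega$ and an integer $q\ge3$ satisfy
$$r_0:=\frac1{\nu_{\rm u}(\omega)\cos(\pi/q)}<1.$$
Then $\mathrm i\omega$ is a closed-loop eigenvalue for some placement on an undirected network with $r(H)\le r_0$, at most $q|\mathcal T|$ agents, and exactly one pinned agent.

In particular, the fleet is stable on all undirected networks if and only if $\bar\nu_{\rm u}=1$.

*Proof.* Part 1 proves the first statement. Parts 2–4 construct the network in the second. The argument $\mathrm i\omega$ is suppressed.

**Part 1: Sufficiency.** Fix $\omega$ and $\theta\in[0,1]$. Choose $c>\nu_{\rm u}(\omega)$ with $c\,r(H)<1$, and choose $d$ so that every ratio in (7) is at most $c$. For a nonzero $v\in\mathbb C^N$, put $\psi_i=|v_i|\sqrt{\operatorname{Re}d_{t_i}}$. Then
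$$\begin{aligned}
\operatorname{Re}\sum_id_{t_i}\bar v_i\,[(H^\theta\circ F)v]_i
&=\sum_ih_i\psi_i^2-\theta\sum_{i<j}W_{ij}\operatorname{Re}\big[(d_{t_i}F_{t_it_j}+\overline{d_{t_j}F_{t_jt_i}})\bar v_iv_j\big]\\
&\ge\sum_ih_i\psi_i^2-c\,\psi^TW\psi .
\end{aligned}$$
The last expression is positive by (1). Hence $H^\theta\circ F$ is nonsingular, and Lemma 1 applies.

**Part 2: Separation.** Put $\lambda=1/\nu_{\rm u}(\omega)<1$. Since $\nu_{\rm u}(\omega)>1$, there are at least two types. For $a\ne b$ and $x,y\in\mathbb C$, define $f(a,b,x,y)\in\mathbb C^{\mathcal T}$ by
$$f_a=|x|^2-\lambda F_{ab}\bar xy,\qquad f_b=|y|^2-\lambda F_{ba}\bar yx,$$
with all other entries zero. The vectors with $|x|^2+|y|^2=1$ form a compact set. We claim that its convex hull contains zero.

Otherwise, strict separation in the real vector space $\mathbb C^{\mathcal T}$ gives $d$ such that
$$|x|^2\operatorname{Re}d_a+|y|^2\operatorname{Re}d_b>\lambda\operatorname{Re}\big[(d_aF_{ab}+\overline{d_bF_{ba}})\bar xy\big]$$
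for all $a\ne b$ and $(x,y)\ne0$. Taking $y=0$ shows that $\operatorname{Re}d_a>0$. Positive definiteness of this Hermitian form then shows that every ratio in (7) with $a\neq b$ is less than $1/\lambda$. The ratios with $a=b$ equal $1<1/\lambda$. This contradicts the definition of $\lambda$.

Absorbing the convex coefficients into $(x,y)$, we obtain a finite nonempty list with $(x_k,y_k)\ne0$ and $\sum_kf(a_k,b_k,x_k,y_k)=0$. Define
$$\eta_a=\sum_{k:a_k=a}|x_k|^2+\sum_{k:b_k=a}|y_k|^2,\qquad c_k=\lambda\bar x_ky_k.$$
Then, for every type $a$,
$$\eta_a=\sum_{k:a_k=a}c_kF_{ab_k}+\sum_{k:b_k=a}\bar c_kF_{aa_k}.\tag{8}$$
Discard the types with $\eta_a=0$. Every $c_k$ involving such a type vanishes.

**Part 3: A cyclic cover.** Equation (8) describes a singular network with complex edge weights $c_k$. We now replace these by nonnegative weights.

Let $\zeta=\exp(2\pi\mathrm i/q)$. The convex hull of the powers of $\zeta$ contains the disk of radius $\cos(\pi/q)$ about zero. Hence
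$$c_k=\sum_{p\in\mathbb Z_q}\vartheta_{kp}\zeta^p,\qquad \vartheta_{kp}\ge0,\qquad\sum_p\vartheta_{kp}=\frac{|c_k|}{\cos(\pi/q)}.\tag{9}$$
Take one agent $(a,l)$ of type $a$ for each remaining type and each $l\in\mathbb Z_q$. For all $k,p,l$, add the weight $\vartheta_{kp}$ to the undirected edge between $(a_k,l)$ and $(b_k,l+p)$. There are no loops, because $a_k\ne b_k$. Call the adjacency matrix $\tilde W$, and put $\tilde H=\operatorname{diag}(\eta_a)-\tilde W$.

Let $v_{(a,l)}=\zeta^l$. By (9), the $(a,l)$ entry of $(\tilde H\circ F)v$ is $\zeta^l$ times the difference of the two sides of (8). Therefore $(\tilde H\circ F)v=0$.

For a real vector $\psi$, let $\psi_a\in\mathbb R^q$ be its part on the agents of type $a$. The Cauchy–Schwarz inequality and (9) give
$$\psi^T\tilde W\psi\le2r_0\sum_k|x_k||y_k|\,\|\psi_{a_k}\|\,\|\psi_{b_k}\|\le r_0\sum_a\eta_a\|\psi_a\|^2.\tag{10}$$

**Part 4: Normalization.** Restrict $\tilde H$ to one connected component. Since $v$ has no zero entry, $\tilde H\circ F$ remains singular. Inequality (10) also remains valid. By (10), connectedness and the Neumann series, $\tilde H^{-1}$ is entrywise positive.

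Let $\Phi$ be the diagonal matrix formed from the first column of $\tilde H^{-1}$, and put $H=\Phi\tilde H\Phi$. This matrix is symmetric with nonpositive off-diagonal entries. Its first row sum is positive and all other row sums vanish. It is therefore an undirected network with one pinned agent.

The scaling changes the normalized adjacency matrix by a similarity, so $r(H)\le r_0$. Moreover, $H\circ F=\Phi(\tilde H\circ F)\Phi$ is singular. Statement 2) follows from (6).

If $\bar\nu_{\rm u}>1$, then $r_0$ can be brought arbitrarily close to $1/\bar\nu_{\rm u}$. If $\bar\nu_{\rm u}=1$, statement 1) covers all undirected networks. In both cases $r_{\rm u}=1/\bar\nu_{\rm u}$. ∎

**Remark 1.** At a fixed frequency and level, (7) is a second-order cone feasibility problem in $2|\mathcal T|$ real variables, whatever the network size. The function $\nu_{\rm u}$ can have isolated peaks (see Remark 3), so a frequency grid alone is not a certificate.

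### B. Directed Networks

For any $m$, define
$$\nu_{\rm d}(\omega)=\sup_{k\ge1}\ \max_{a_1,\dots,a_k\in\mathcal T}\rho\big(F_{a_1a_2}F_{a_2a_3}\cdots F_{a_ka_1}\big)^{1/k},$$
where all factors are evaluated at $\mathrm i\omega$. Put $\bar\nu_{\rm d}=\sup_\omega\nu_{\rm d}(\omega)\in[1,\infty)$.

We use the Berger–Wang theorem [16]: for a finite set $\Sigma$ of complex square matrices,
$$\lim_{k\to\infty}\max_{S_l\in\Sigma}\|S_1\cdots S_k\|^{1/k}=\sup_{k\ge1}\max_{S_l\in\Sigma}\rho(S_1\cdots S_k)^{1/k}.$$

**Theorem 2.** For any number of inputs, $r_{\rm d}=1/\bar\nu_{\rm d}$.

*Proof.* Fix $\omega$, and let $M_k$ be the largest norm of a product $F_{a_0a_1}\cdots F_{a_{k-1}a_k}$. Apply the Berger–Wang theorem to the matrices $E_{ab}\otimes F_{ab}$, where $E_{ab}$ is a matrix unit. A product of these vanishes unless its indices form a walk, and it is nilpotent unless the walk is closed. Hence $M_k^{1/k}\to\nu_{\rm d}(\omega)$.

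Let $X$ have the blocks $\Pi_{ij}F_{t_it_j}$. Then $\|(X^k)_{ij}\|\le M_k(\Pi^k)_{ij}$, so $\rho(X)\le r(H)\nu_{\rm d}(\omega)$. Since
$$H^\theta\circ F=(\operatorname{diag}(h_i)\otimes I_m)(I-\theta X),$$
Lemma 1 gives stability whenever $r(H)\bar\nu_{\rm d}<1$.

Conversely, let $1/\bar\nu_{\rm d}<r_1<1$. At some frequency $\omega$, some product $F_{a_1a_2}\cdots F_{a_ka_1}$ has an eigenvalue $c^{-k}$ with $c\in\mathbb C$ and $|c|<r_1$. Here $k\ge2$, because $F_{aa}=I$. Propagating an eigenvector around the cycle gives nonzero vectors $y_j$, $j\in\mathbb Z_k$, with
$$y_j=cF_{a_ja_{j+1}}y_{j+1}.$$
As in (9), for large $q$ we can write $c=\sum_p\vartheta_p\zeta^p$ with $\vartheta_p\ge0$ and $\vartheta:=\sum_p\vartheta_p<r_1$.

Take agents $(j,l)\in\mathbb Z_k\times\mathbb Z_q$. Give $(j,l)$ the type $a_j$ and the pinning gain $1-\vartheta$, and let it listen to $(j+1,l+p)$ with weight $\vartheta_p$. Then $r(H)=\vartheta<r_1$, and the vector with blocks $\zeta^ly_j$ lies in the kernel of $H\circ F(\mathrm i\omega)$. By (6), the closed loop is unstable. ∎

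**Corollary 1.** A fleet of single-input agents is stable on all networks, for all placements, if and only if
$$\prod_{a\in\mathcal T}\big|1+K_{\pi(a)}G_a(\mathrm i\omega)\big|\le\prod_{a\in\mathcal T}\big|1+K_aG_a(\mathrm i\omega)\big|\tag{11}$$
for every permutation $\pi$ of $\mathcal T$ and every $\omega$ at which all $G_a$ are finite.

*Proof.* The condition $\bar\nu_{\rm d}=1$ says that the product of $|F_{ab}|$ along every closed walk is at most one. Closed walks and permutations both decompose into simple cycles, and every simple cycle extends to a permutation by fixed points. Now use (5), together with continuity at the finitely many excluded frequencies. ∎

**Remark 2.** Condition (11) says that no group of types can increase the product of its return differences, at any frequency, by exchanging controllers. Note also that $F_{ab}\equiv I$ if all gains coincide. Under Assumption 1, it is therefore private tuning that exposes the coalition to local attacks. A scale error in the measurement of $\delta_i$ has the same effect as retuning $K_i$.

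## IV. Explicit Margins under Gain Attacks

Throughout this section, $m=1$.

### A. Decomposition for Two Types

Let two types occupy complementary nonempty sets in an undirected network, and let $H_{(ab)}$ be the corresponding blocks of $H$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $H_{(11)}^{-1/2}H_{(12)}H_{(22)}^{-1/2}$. They are less than one because $H$ is positive definite. Put
$$\kappa_l=\frac{\sigma_l^2}{1-\sigma_l^2},\qquad \Psi=1-F_{12}F_{21}.$$

**Lemma 2.** The closed-loop characteristic polynomial is
$$\prod_i\chi_{t_i}(s)\prod_l\big(1+\kappa_l\Psi(s)\big).\tag{12}$$
Moreover:

1) If the two sets form a bipartition of the graph, then $\sigma_1=r(H)$.

2) Every undirected network with $N\ge2$ has a partition with $\sigma_1\ge r(H)/(2-r(H))$.

3) If one of the sets is $\{i\}$, then $\kappa_1=h_i(H^{-1})_{ii}-1$.

*Proof.* A Schur complement gives
$$\det(H\circ F)=\det H_{(11)}\det H_{(22)}\prod_l(1-\sigma_l^2F_{12}F_{21}).$$
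Dividing by the same identity for $F\equiv1$ and using (6) proves (12).

In case 1), the blocks $H_{(11)}$ and $H_{(22)}$ are diagonal, so the nonzero eigenvalues of $\Pi$ are the nonzero numbers $\pm\sigma_l$.

For 2), write $r=r(H)$, and take a nonnegative maximizer $\psi$ in (1) with $\sum_ih_i\psi_i^2=1$. A uniformly random partition cuts each edge with probability $1/2$. For some partition, the cut edges therefore contribute an amount $c\ge r/2$ to $\psi^TW\psi$. The two diagonal blocks contribute $1-r+c$ to $\psi^TH\psi$. Hence $c\le\sigma_1(1-r+c)$, which proves 2).

For 3), the Schur complement gives $(H^{-1})_{ii}=1/(h_i(1-\sigma_1^2))$. ∎

**Remark 3.** By (12) and Theorem 1, a two-type fleet has $\nu_{\rm u}(\omega)>1$ only at frequencies where $\Psi(\mathrm i\omega)$ is real and negative.

### B. The Role of the Open-Loop Poles

Let $D=B$, and consider gain attacks with $e_a>0$. The types are then $(A,e_aB,I,K_a)$. Put $p_0=\det(sI-A)$ and $p_a=K_a\operatorname{adj}(sI-A)B$. From (5),
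$$\chi_a=p_0+e_ap_a,\qquad F_{ab}=\frac{p_0+e_bp_a}{\chi_b},\qquad \Psi=\frac{(e_1-e_2)(p_1-p_2)\,p_0}{\chi_1\chi_2}.\tag{13}$$
The factor $p_0$ in $\Psi$ is the source of the fragility: as $\kappa_1$ grows, closed-loop poles are drawn toward the open-loop poles.

Call the fleet *mixed* if the $e_a$ are not all equal and the $K_a$ are not all equal.

**Theorem 3.** Consider single-input agents under gain attacks, with $(A,B)$ controllable.

1) A fleet that is not mixed is stable on all networks.

2) Suppose that $A$ has an eigenvalue with positive real part, or one on the imaginary axis with multiplicity at least three. Then a mixed fleet has an unstable placement on every undirected network with $r(H)$ sufficiently close to one.

3) If $A$ has an eigenvalue on the imaginary axis with multiplicity at least two, then a mixed fleet has an unstable placement on some directed network.

4) For $A=0$ and $B=1$, stability on all undirected networks and stability on all networks are both equivalent to
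$$(e_a-e_b)(K_a-K_b)\ge0\quad\text{for all }a,b.\tag{14}$$

*Proof.* 1) Equal gains $K_a$ give $F_{ab}=1$, and equal factors $e_a$ give $F_{ab}=\chi_a/\chi_b$. In both cases every cycle product equals one, so Theorem 2 applies.

2) A mixed fleet contains two types that differ in both $e$ and $K$. Indeed, suppose it does not, and take $e_a\ne e_b$. Then $K_a=K_b$. Every other type differs in $e$ from $a$ or from $b$, and so has this same gain, a contradiction.

For such a pair, controllability gives $p_1\ne p_2$, so $\Psi\not\equiv0$. At the eigenvalue $s_0$ in question, $\Psi$ has a zero whose order $k$ is at least the multiplicity. As $\kappa\to\infty$, the equation $\Psi(s)=-1/\kappa$ has $k$ roots approaching $s_0$ along equally spaced directions. If $\operatorname{Re}s_0>0$ or $k\ge3$, one of them lies in the open right half-plane for all large $\kappa$. Lemma 2 supplies a partition with $\kappa_1$ that large once $r(H)$ is close enough to one.

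3) Use the same pair. Since $k\ge2$, there are points of the open right half-plane near $s_0$ with $\operatorname{Re}\Psi<0$. At those points $|F_{12}F_{21}|>1$. The maximum principle gives $\sup_\omega|F_{12}F_{21}|>1$, so $\bar\nu_{\rm d}>1$.

4) Assumption 1 gives $K_a>0$. Condition (11) asks that the identity permutation maximize
$$\sum_a\phi(\log e_a+\log K_{\pi(a)}),\qquad \phi(z)=\log(\omega^2+\exp(2z)).$$
Since $\phi$ is convex, exchanging an oppositely ordered pair never decreases this sum. Thus (14) implies (11).

If (14) fails for types 1 and 2, then
$$\chi_1\chi_2(1+\kappa\Psi)=(s+e_1K_1)(s+e_2K_2)+\kappa(e_1-e_2)(K_1-K_2)s$$
is not Hurwitz for large $\kappa$. Lemma 2 gives an unstable undirected network. ∎

### C. The Tolerance of a Given Network

Let $A-BK$ be Hurwitz, and suppose that $A$ is not. Consider the tunings and gain attacks
$$K_i=\exp(\alpha_i)K,\qquad e_i=\exp(\beta_i),\qquad|\alpha_i|\le\alpha,\quad|\beta_i|\le\beta.\tag{15}$$
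Define
$$\ell=K(sI-A)^{-1}B,\qquad T=\frac{\ell}{1+\ell},\qquad\Theta=T(1-T),$$
$$\Theta_*=\max\{|\Theta(\mathrm i\omega)|:\ \omega\in\mathbb R,\ \Theta(\mathrm i\omega)\in\mathbb R\}.$$

Since $\Theta=1/(2+\ell+1/\ell)$, its nonzero real values occur where $\ell$ is real or $|\ell|=1$. A frequency with $|\ell|=1$ exists. Otherwise $|\ell|<1$ on the whole axis, and $A-\theta BK$ would remain Hurwitz as $\theta$ decreases from one to zero. It follows that $\Theta_*\ge1/4$.

If the Nyquist plot of $\ell$ avoids the negative real axis and $\varphi_m$ is the phase margin, then
$$\Theta_*=\frac1{4\sin^2(\varphi_m/2)}.\tag{16}$$

**Theorem 4.** In this setting, for every $\epsilon\in(0,1)$ there is an $\alpha_0>0$, depending only on $\epsilon$, $A$, $B$ and $K$, with the following property. Let $0<\alpha,\beta\le\alpha_0$, let $H$ be an undirected network with $N\ge2$, and put
$$\Lambda=\frac{1-r(H)}{2\Theta_*\,r(H)}.$$

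1) If $\alpha\beta\le(1-\epsilon)\Lambda$, then every choice in (15) is stable.

2) If $\alpha\beta\ge2(1+\epsilon)\Lambda$, then some choice is unstable. On a bipartite graph, $\alpha\beta\ge(1+\epsilon)\Lambda$ suffices.

*Proof.* Assumption 1 holds by continuity when $\alpha_0$ is small. Write $\Delta=\alpha\beta(\alpha+\beta)$. All error terms below are uniform in the frequency, the network and the choice in (15).

**Part 1.** Regard each agent as a separate type. Put
$$\phi(z)=\log\big(1+(\exp z-1)T(\mathrm i\omega)\big).$$
Then $\phi(0)=0$ and $\phi''(0)=\Theta$. Since $T$ is bounded, $\phi'''$ is uniformly bounded near zero. Consequently,
$$\phi(\alpha_a+\beta_b)=\phi(\alpha_a)+\phi(\beta_b)+\Theta\alpha_a\beta_b+O(\Delta).$$
By (13), $\log F_{ab}=\phi(\alpha_a+\beta_b)-\phi(\alpha_b+\beta_b)$. With $f_a=\exp\phi(\alpha_a)$, this gives
$$F_{ab}=\frac{f_a}{f_b}\tilde F_{ab},\qquad\tilde F_{ab}=1+\Theta(\alpha_a-\alpha_b)\beta_b+O(\Delta).$$

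Take $d_a=d_0/|f_a|^2$, where $d_0=1+\mathrm i\tau$ and $\tau$ is real. The ratio in (7) becomes the modulus of $\frac12(d_0\tilde F_{ab}+\overline{d_0\tilde F_{ba}})$. For $\tau$ in a bounded set, this number has imaginary part $O(\alpha\beta)$ and real part
$$1-\tfrac12\operatorname{Re}(d_0\Theta)(\alpha_a-\alpha_b)(\beta_a-\beta_b)+O(\Delta).$$
Hence
$$\nu_{\rm u}(\omega)\le1+2|\operatorname{Re}(d_0\Theta)|\,\alpha\beta+O(\Delta).$$

Where $\Theta$ is real, $|\operatorname{Re}(d_0\Theta)|\le\Theta_*$. Elsewhere, the choice $\tau=\operatorname{Re}\Theta/\operatorname{Im}\Theta$ makes this quantity zero. By compactness of $\mathbb R\cup\{\infty\}$, finitely many values of $\tau$ suffice to achieve $|\operatorname{Re}(d_0\Theta)|<(1+\epsilon/2)\Theta_*$ at every frequency. For small $\alpha_0$, we therefore have
$$\bar\nu_{\rm u}\le1+2(1+\epsilon)\Theta_*\alpha\beta.$$
Under the hypothesis of 1), the right side is less than $1+2\Theta_*\Lambda=1/r(H)$. Theorem 1 gives stability.

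**Part 2.** Use two types, with exponents $(\alpha,y)$ and $(-\alpha,-y)$, where $|y|\le\beta$. Formula (13) becomes
$$\Psi=\frac{4\Theta\sinh\alpha\,\sinh y}{1+4\Theta\sinh^2((\alpha+y)/2)}.\tag{17}$$
Take a frequency at which $\Theta=\pm\Theta_*$, and give $y$ the opposite sign. As $|y|$ increases from zero to $\beta$, the real number $\sqrt{1-\Psi}$ moves continuously from one to $1+2\Theta_*\alpha\beta+O(\Delta)$.

Lemma 2 gives a partition with $1/\sigma_1\le1+4\Theta_*\Lambda$. On a bipartite graph it gives $1/\sigma_1=1+2\Theta_*\Lambda$. For small $\alpha_0$, the hypothesis of 2) therefore ensures that $\sqrt{1-\Psi}=1/\sigma_1$ for some admissible $y$. This equation is equivalent to $1+\kappa_1\Psi=0$, so (12) has a root on the imaginary axis. ∎

## V. Multi-Vehicle Examples

### A. Vehicle Model

Each axis of the feedback-linearized vehicles in [1] is a double integrator with $D=B$. For the weights $Q_i=10I$, $R_i=1$ and $\gamma_i=2$ used there, (3) gives $K=[k_p\ \ k_v]$ with
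$$k_p=\sqrt{40/3}\approx3.651,\qquad k_v=\sqrt{\tfrac43(10+2k_p)}\approx4.803.$$
Every multiple $kK$ with $k>3/4$ is also a gain of the game. It results from $R_i=1/k$ and $\gamma_i^{-2}=k-3/4$, which leave (3) unchanged.

Write $p_0=s^2$ and $p_K=k_vs+k_p$. The phase margin solves $k_v^2\cos\varphi_m=k_p\sin^2\varphi_m$. Thus $\varphi_m\approx81.1^\circ$ and $\sin(\varphi_m/2)\approx0.6502$. All numbers below are evaluations of closed-form expressions.

### B. Chains of Vehicles

Take a chain with unit weights in which only the first vehicle is pinned, with $g_1=1$. The vector $(\sin(i\pi/2N))_i$ is a positive eigenvector of $\Pi$, so $r(H)=\cos(\pi/2N)$. By Theorem 4 and (16), as $N\to\infty$ and both tolerances tend to zero, the critical product satisfies
$$\alpha\beta\sim\frac{\pi^2\sin^2(\varphi_m/2)}{4N^2}.$$

Now alternate the two types of (17) with $y=-\alpha$. Each vehicle then cancels its own actuator error exactly, so in isolation it has the nominal closed loop. The modes in (12) are governed by
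$$p_0^2+b_l\,p_0p_K+p_K^2,\qquad b_l=2-4\kappa_l\sinh^2\alpha.$$
By the Routh test, this quartic is Hurwitz if and only if $b_l>0$ and $k_pb_l^2+2k_v^2b_l>4k_p$. These conditions amount to $b_l>2\cos\varphi_m$. Since $\kappa_1=\cot^2(\pi/2N)$, the chain is stable if and only if
$$\sinh\alpha<\sin(\varphi_m/2)\tan(\pi/2N).$$

| Error factor $\exp\alpha$ | 1.01 | 1.05 | 1.10 | 1.15 |
|---|---|---|---|---|
| Longest stable chain | 102 | 20 | 10 | 7 |

A single vehicle can also cause failure. Let the last vehicle have $e=1/2$ and compensate with the gain $2K$, while all others are nominal. Then $\Psi=-\Theta/2$, and Lemma 2 gives $\kappa_1=N-1$. The same quartic appears with $b_1=2-(N-1)/2$, so the chain is stable exactly when $N\le4$.

### C. Pairwise Tests Are Insufficient

Take three vehicle types with gains $k_aK$, where
$$(k_a,e_a)=(1,\theta),\ (2,2\theta),\ (3,4\theta),\qquad\theta>0.$$
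For any two of them, (13) gives the mode polynomial
$$p_0^2+\big[e_ak_a+e_bk_b+\kappa(e_a-e_b)(k_a-k_b)\big]p_0p_K+e_ak_ae_bk_b\,p_K^2.$$
The bracket is at least $2\sqrt{e_ak_ae_bk_b}$. The polynomial therefore splits into two factors $p_0+\lambda p_K$ with $\lambda>0$, and both are Hurwitz. Each pair is thus stable on every undirected network.

Now place the three types periodically on a ring of nine vehicles, with all weights and pinning gains equal to one. Restrict the matrix $[H_{ij}(\lambda-k_{t_i}e_{t_j})]$ to vectors with $v_{i+3}=\zeta v_i$, where $\zeta=\exp(2\pi\mathrm i/3)$. With $Y_{ab}=\lambda-k_ae_b$, the determinant of this restriction is a real cubic in $\lambda$ minus
$$\zeta Y_{12}Y_{23}Y_{31}+\bar\zeta\,Y_{13}Y_{21}Y_{32}.$$
Its leading coefficient is $19$, and its $\lambda^2$ coefficient has imaginary part $\theta\operatorname{Im}\zeta\ne0$. It therefore has a nonreal root $\theta\lambda_0$, where $\lambda_0$ does not depend on $\theta$.

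The roots of $p_0+\theta\lambda_0p_K$ are $\pm\sqrt{-\theta\lambda_0k_p}+O(\theta)$. For small $\theta$, one of them has positive real part. The matrix $H\circ F$ is singular there, so the ring is unstable by (6). Hence the joint multiplier in (7) cannot be replaced by separate tests on pairs of types.

## VI. Conclusion

With private tuning, the coalitional controller of [1] can be destabilized by local linear attacks that every agent would withstand alone. The exact network threshold is given by the multiplier problem (7) for undirected single-input networks, and by a joint spectral radius for directed networks. For the vehicle model of [1], the tolerance to small gain errors is governed by $1-r(H)$ and the phase margin of one vehicle.

One case is not settled here. For undirected networks of agents with several coupled inputs, Theorem 2 gives only the bound $r_{\rm u}\ge1/\bar\nu_{\rm d}$. Time-varying and nonlinear local attacks are also outside the present analysis.
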